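\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar{\varepsilon}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact and Optimal Recovery for\\ Composite Sparse-plus-Smooth Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the separation of point sources from an unknown smooth background in a blurred and noisy image. The estimator is the composite convex program that penalizes one component with the total-variation norm and the other with a squared Hilbert norm. Representer theorems give the form of its solutions. We determine how close these solutions are to the truth.

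In dimension $d\ge2$, for a broad class of isotropic kernels, we prove that an explicit choice of the two parameters recovers the exact number of sources at low noise. This holds for every finite signed configuration. The errors on the locations and on the debiased amplitudes are asymptotically minimax, constants included.

For Gaussian kernels, the estimator attains the Cram\'er--Rao bound from polylogarithmically many pixels. Its resolution limit for $K$ sources is of exact order $\min\{K^{(d+1)/(d(d-1))}/F,\,F^{1/d}\}$, where $F\asymp\sqrt{\log(1/\eps)}$ and $\eps$ is the noise level. Dimension one is different: there the best tuning loses a factor $e^{(\kappa+o(1))F}$ over a nonconvex estimator, and we identify $\kappa$ through a band-limited interpolation problem.
\end{abstract}

\section{Introduction}

\subsection{Spikes over a smooth background}

We consider the recovery of two components from the image
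\begin{equation}\label{eq:model}
y=g*(s_1^\dagger+s_2^\dagger)+n\in L^2(\R^d),\qquad s_1^\dagger=\sum_{j=1}^K a_j\delta_{x_j}.
\end{equation}
Here $g$ is the point-spread function (PSF), $s_2^\dagger$ is a background and $n$ is noise. The number $K$, the distinct locations $x_j$ and the nonzero real amplitudes $a_j$ are unknown. Fluorescent molecules seen through out-of-focus light are a typical example.

The composite estimator is
\begin{equation}\label{eq:composite}
(\hs_1,\hs_2)\in\underset{(s_1,s_2)\in\cM\times\cH}{\arg\min}\ \frac12\|y-g*(s_1+s_2)\|_2^2+\lambda_1\|s_1\|_\cM+\frac{\lambda_2}{2}\|s_2\|_\cH^2 ,
\end{equation}
with $\lambda_1,\lambda_2>0$. The space $\cM$ consists of the finite signed measures on $\R^d$, with the total-variation norm, and $\cH$ is the reproducing kernel Hilbert space of a kernel $g_0(x-x')$.

Jarret and Fageot \cite{JF} showed that this problem decouples: the sparse component solves a single-component problem with a modified data fidelity. Their stated aim is to recover each component separately. They support this by simulations, and leave the joint effect of $\lambda_1$ and $\lambda_2$ open. Three questions follow. Does \eqref{eq:composite} find the true spikes, and for which parameters? Could another method be more accurate? How close together may the spikes be?

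\subsection{From representer theorems to recovery guarantees}

Without a background, \eqref{eq:composite} reduces to the B-LASSO, whose theory rests on dual certificates \cite{CF}. Duval and Peyr\'e \cite{DP} proved that it returns the exact number of spikes at low noise under a non-degeneracy condition. Such conditions have been verified for separated spikes \cite{PKP,FC}. Li and Tang \cite{LT} obtained errors within a logarithmic factor of the Cram\'er--Rao bound for line spectra. Resolution bounds that depend on the number of sources appear in array imaging on a grid \cite{BK}.

For composite models, the structure of continuous-domain solutions is described in \cite{DAU,JF}. Recovery guarantees mostly concern finite dictionaries. They include risk bounds for the lava estimator \cite{CHL} and support recovery under incoherence-type assumptions \cite{GN,Fo}. The closest off-the-grid work we know is that of Lyu, Ferreira Da Costa and Mitra \cite{LFM}, who combine an atomic norm with a quadratic penalty in one dimension. Their exact recovery result is noiseless and requires the spikes to be separated from the support of the diffuse part. They observe agreement with the Cram\'er--Rao bound numerically. The moment method of \cite{KMWM} also assumes disjoint supports.

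In \eqref{eq:model} the spikes lie on top of the background, which does not become small with the noise. To remove it, one lets $\lambda_2$ tend to zero. The kernel of the decoupled problem then changes with the noise level, so low-noise theorems for a fixed kernel do not apply. For the Gaussian model of \cite{JF}, its spectrum concentrates on a thin spherical shell of growing radius. The Fourier transform of a sphere decays when $d\ge2$ and does not when $d=1$. This difference underlies our results.

\subsection{Contributions and outline}

Section~\ref{sec:dec} recalls the decoupling. Our main result, Theorem~\ref{th:main} in Section~\ref{sec:main}, shows that for $d\ge2$ the composite estimator finds the exact number of spikes and is asymptotically minimax with the sharp constant. It assumes no source condition or incoherence, and the spikes may be at any fixed positive distance from each other.

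Section~\ref{sec:gauss} treats Gaussian kernels. We give the minimax rates of both components, prove efficiency from finitely many pixels (Theorem~\ref{th:pixels}), and determine the resolution limit up to constants (Theorem~\ref{th:res}). Section~\ref{sec:one} shows that optimality fails when $d=1$ and computes the loss (Theorem~\ref{th:one}). The longer proofs are in the appendices.

\section{The Decoupled Single-Component Problem}\label{sec:dec}

\subsection{Assumptions and decoupling}

We write $\tilde f(\omega)=\int e^{-i\omega\cdot x}f(x)\dd x$, so that $\|s\|_\cH^2=(2\pi)^{-d}\int|\tilde s|^2/\tg_0$. Throughout, we assume the following.
\begin{itemize}
\item[(H)] The kernels $g,g_0$ are real, radial and integrable, with $\tg>0$ and $\tg_0>0$. The function $\tg_0$ is nonincreasing in $|\omega|$. For some $p_0>d+4$, the function $|\omega|^{p_0}\tg(\omega)^2$ is nonincreasing for large $|\omega|$.
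\end{itemize}
This covers Gaussian kernels, Mat\'ern kernels (of high enough order for the PSF), and any pairing of the two. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,g,g_0$, and $\asymp$ denotes equality up to such constants.

Let $M$ be the Fourier multiplier $1+\tg^2\tg_0/\lambda_2$. The next statement is \cite[Theorem~1]{JF}, written for data in $L^2$.

\begin{proposition}[Decoupling]\label{pr:dec}
For every $f\in L^2$,
\begin{equation}\label{eq:var}
\min_{s_2\in\cH}\ \|f-g*s_2\|_2^2+\lambda_2\|s_2\|_\cH^2=\|M^{-1/2}f\|_2^2 .
\end{equation}
The minimizer is $s_2=\lambda_2^{-1}g_0*g*M^{-1}f$, with residual $M^{-1}f$. Hence $(\hs_1,\hs_2)$ solves \eqref{eq:composite} if and only if $\hs_1$ minimizes $\frac12\|M^{-1/2}(y-g*s_1)\|_2^2+\lambda_1\|s_1\|_\cM$ and $\hs_2$ is this minimizer for $f=y-g*\hs_1$.
\end{proposition}

\begin{proof}
Apply Plancherel's theorem and minimize at each frequency.
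\end{proof}

\subsection{The effective kernel}

We normalize the decoupled problem by setting
\[
N=\|M^{-1/2}g\|_2^2,\qquad \phi_x=N^{-1/2}M^{-1/2}g(\cdot-x),\qquad \Phi s=\int\phi_x\dd s(x),\qquad \tau=\lambda_1/N .
\]
With $z=N^{-1/2}M^{-1/2}(g*s_2^\dagger+n)$, the sparse component minimizes
\begin{equation}\label{eq:blasso}
\tfrac12\|z+\Phi(s_1^\dagger-s)\|_2^2+\tau\|s\|_\cM .
\end{equation}
By \eqref{eq:var},
\begin{equation}\label{eq:z}
\|z\|_2^2\le\big(\|n\|_2^2+\lambda_2\|s_2^\dagger\|_\cH^2\big)/N .
\end{equation}
The map $\Phi$ is injective and weak*-to-weak continuous, so \eqref{eq:blasso} has exactly one minimizer. It is characterized by the usual conditions
\begin{equation}\label{eq:kkt}
\|q\|_\infty\le\tau,\qquad \int q\dd s=\tau\|s\|_\cM,\qquad\text{where } q(x)=\langle z+\Phi(s_1^\dagger-s),\phi_x\rangle .
\end{equation}

We have $\langle\phi_x,\phi_{x'}\rangle=\rho(x-x')$, where
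\[
\rho(x)=\int e^{i\omega\cdot x}\dd\mu(\omega),\qquad \dd\mu=\frac{w(\omega)\dd\omega}{(2\pi)^dN},\qquad w=\frac{1}{\tg^{-2}+\tg_0/\lambda_2}.
\]
The measure $\mu$ is a probability. Its weight $w$ is that of the matched filter used to detect point sources in astronomy \cite{TO}. We define the effective bandwidth $\Omega$ by $\Omega^2=\int|\omega|^2\dd\mu$, so that $\nabla^2\rho(0)=-\Omega^2I/d$. Using operator norms for derivatives, we put
\[
[f]_l(x)=\max_{0\le i\le l}\Omega^{-i}|\nabla^if(x)|,\qquad E(r)=\sup_{|x|\ge r}[\rho]_3(x).
\]

\begin{lemma}[Effective kernel]\label{le:kernel}
As $\lambda_2\to0$, we have $\lambda_2/N\to0$ and $\Omega\to\infty$, and $\int|\omega|^4\dd\mu\le\Gamma\Omega^4$ for a constant $\Gamma\ge1$. If $d\ge2$, then moreover $E(r)\to0$ for every $r>0$, and
\begin{equation}\label{eq:gap}
|\rho(x)|\le1-c\min(1,\Omega^2|x|^2)\qquad\text{for all }x\in\R^d .
\end{equation}
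\end{lemma}

The proof is in Appendix~\ref{ap:main}. The background and the noise enter \eqref{eq:kkt} only through $\zeta(x)=\langle z,\phi_x\rangle$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:zeta}
|\zeta|\le\|z\|_2,\qquad |\nabla\zeta|\le\frac{\Omega}{\sqrt d}\|z\|_2,\qquad [\zeta]_2\le\sqrt\Gamma\,\|z\|_2 .
\end{equation}

\section{Sparse-plus-Smooth Recovery Theorem}\label{sec:main}

\subsection{Main theorem}

Let $\mathcal S(K,\Delta,a)$ be the set of measures with at most $K$ spikes, at mutual distances at least $\Delta$, with $|a_j|\ge a$. The background has size one and the noise has size $\eps$, in the sense that $(s_2^\dagger,n)$ belongs to
\[
\cE_\eps=\{(s_2,n):\ \|s_2\|_\cH^2+\eps^{-2}\|n\|_2^2\le1\}.
\]
For $\lambda_2=\eps^2$, we define the effective noise level
\[
\be=\frac{\eps}{\sqrt N}=\bigg(\frac1{(2\pi)^d}\int\frac{\dd\omega}{\eps^2\tg^{-2}+\tg_0}\bigg)^{-1/2}.
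\]
It tends to zero with $\eps$, by Lemma~\ref{le:kernel}.

\begin{theorem}\label{th:main}
Let $d\ge2$. There is a constant $C_1$ with the following property. Fix $K\ge1$, $\Delta>0$, $a>0$ and $t\ge C_1$, and set
\begin{equation}\label{eq:rule}
\lambda_2=\eps^2,\qquad\lambda_1=t\,\eps\sqrt N .
\end{equation}
\begin{itemize}
\item[1.] For all small $\eps$, all $s_1^\dagger\in\mathcal S(K,\Delta,a)$ and all $(s_2^\dagger,n)\in\cE_\eps$, the solution $\hs_1=\sum_j\ha_j\delta_{\hx_j}$ has exactly as many spikes as $s_1^\dagger$, with the same signs. Uniformly as $\eps\to0$,
\begin{equation}\label{eq:sharp}
|\ha_j+\tau\sgn\ha_j-a_j|\le(1+o(1))\,\be,\qquad |\hx_j-x_j|\le(1+o(1))\,\frac{\sqrt d\,\be}{|a_j|\Omega}.
\end{equation}
\item[2.] No estimator improves either constant. Take any $s_1^\dagger$, any $j$ and any unit vector $e$. The two measures obtained by replacing $a_j$ with $a_j\pm\be$ produce the same data for suitable elements of $\cE_\eps$. So do the two measures obtained by replacing $x_j$ with $x_j\pm e\sqrt d\,\be/(|a_j|\Omega)$.
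\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{ap:main}. The rule \eqref{eq:rule} does not involve $K$, $\Delta$ or $a$. The lower bound applies even to an estimator that is given every parameter of $s_1^\dagger$ except the one being estimated. To first order, the convex program is therefore as accurate as this oracle.

\subsection{Admissible regularization parameters}

Theorem~\ref{th:main} rests on a quantitative statement that allows any number of spikes. Write $a_{\min}$ and $a_{\max}$ for the extreme values of $|a_j|$, put $\varsigma_j=\sgn a_j$, and define the cumulative coherence
\[
\chi=\max_j\sum_{i\ne j}E\big(|x_i-x_j|/4\big).
\]

\begin{proposition}[Recovery region]\label{pr:stab}
Let $d\ge2$. There are constants $c_0,C_0$ such that, for all small $\lambda_2$, the conditions
\begin{equation}\label{eq:region}
\chi\le c_0,\qquad\sup_x[\zeta]_2(x)\le c_0\tau,\qquad\tau\le c_0a_{\min}
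\end{equation}
imply that $\hs_1=\sum_{j=1}^K\ha_j\delta_{\hx_j}$, with $\sgn\ha_j=\varsigma_j$, $|\ha_j-a_j|\le2\tau$ and $|a_j|\,\Omega\,|\hx_j-x_j|\le\tau$. Moreover,
\begin{equation}\label{eq:expansion}
\big|\ha_j+\tau\varsigma_j-a_j-\zeta(x_j)\big|+\Big|a_j\Omega(\hx_j-x_j)-\frac d\Omega\nabla\zeta(x_j)\Big|\le C_0\tau\Big(\chi+\frac\tau{a_{\min}}\Big).
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{ap:main}, is a primal--dual construction in the manner of \cite{DP,LT,PKP}. The result separates the roles of the parameters. The choice of $\lambda_2$ fixes the kernel, and hence the coherence. The ratio $\lambda_1/N$ then acts as a soft threshold on the amplitudes.

Jarret and Fageot recommend $\lambda_1=\alpha_1\lambda_{1,\max}$, where $\lambda_{1,\max}=\|g*M^{-1}y\|_\infty$. This rule also finds the exact number of spikes, even when the background is not smooth.

\begin{corollary}[Arbitrary diffuse backgrounds]
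Let $d\ge2$ and $0<\alpha_1<c_0a_{\min}/a_{\max}$. Let $s_2^\dagger$ be an element of $\cH$, or any finite signed measure without atoms. Suppose that $\lambda_2\to0$, $\|n\|_2^2\le\lambda_2$ and $\lambda_1=\alpha_1\lambda_{1,\max}$. Then $\hs_1$ eventually has exactly $K$ spikes, with $\hx_j\to x_j$ and $\ha_j+\tau\sgn\ha_j\to a_j$.
\end{corollary}

\begin{proof}
If $s_2^\dagger\in\cH$, then $\|z\|_2\to0$ by \eqref{eq:z}. If it is a measure without atoms, we argue as in Wiener's lemma. Since $|\rho|\le1$ and $\rho\to0$ away from the origin, dominated convergence gives $\|\Phi s_2^\dagger\|_2^2=\iint\rho(x-x')\dd s_2^\dagger(x)\dd s_2^\dagger(x')\to0$. Again $\|z\|_2\to0$. In both cases $\chi\to0$ and $\tau=\alpha_1\|\rho*s_1^\dagger+\zeta\|_\infty\to\alpha_1a_{\max}$, so Proposition~\ref{pr:stab} applies and gives $\hx_j\to x_j$. Finally, let $b_j=a_j\rho(\cdot-x_j)-\ha_j\rho(\cdot-\hx_j)$. By \eqref{eq:kkt}, $b_j(\hx_j)=\tau\varsigma_j+o(1)$ and $\nabla b_j(\hx_j)=a_j\nabla\rho(\hx_j-x_j)=o(\Omega)$. For $c_0$ small, Taylor's formula gives $|\nabla\rho(x)|\ge c\,\Omega^2|x|$ on $|x|\le c_0/\Omega$. Hence $\Omega|\hx_j-x_j|\to0$ and $a_j-\ha_j=\tau\varsigma_j+o(1)$.
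\end{proof}

\section{Application to Gaussian Deconvolution}\label{sec:gauss}

\subsection{Definition of the model and minimax rates}

From now on, $g$ and $g_0$ are Gaussian densities with variances $\sigma^2$ and $\sigma_0^2$, as in \cite{JF}. We set
\[
A=\sigma^2,\qquad B=\frac{\sigma_0^2}2,\qquad\theta=\frac B{A+B},\qquad F=\sqrt{\frac{\log(1/\lambda_2)}{A+B}} .
\]
A direct computation gives
\begin{equation}\label{eq:shell}
w(\omega)=e^{-AF^2}W(|\omega|^2-F^2),\qquad W(u)=\frac1{e^{Au}+e^{-Bu}} .
\end{equation}
Thus $\mu$ concentrates on a shell of radius $F$ and thickness $1/F$. The substitution $u=|\omega|^2-F^2$ shows that $N\asymp e^{-AF^2}F^{d-2}$ and $\Omega/F\to1$. For $\lambda_2=\eps^2$ we obtain $\be\asymp\eps^\theta F^{1-d/2}$.

\begin{corollary}[Rates for both components]
Let $d\ge2$ and $\lambda_2=\eps^2$. Over $\mathcal S(K,\Delta,a)\times\cE_\eps$, with $K,\Delta,a$ fixed, the minimax errors on the amplitudes, on the locations, and on the background in $L^2$ are respectively of order
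\[
\eps^\theta F^{1-d/2},\qquad\eps^\theta F^{-d/2},\qquad\eps^\theta F .
\]
The composite estimator with \eqref{eq:rule} attains all three.
\end{corollary}

\begin{proof}
The first two rates restate Theorem~\ref{th:main}. Let $H=(1+e^{(A+B)(|\omega|^2-F^2)})^{-1}$ and $\nu=s_1^\dagger-\hs_1$. By Proposition~\ref{pr:dec}, the Fourier transform of $\hs_2-s_2^\dagger$ is
\[
H\tilde\nu-(1-H)\tilde s_2^\dagger+H\tilde n/\tg .
\]
By Cauchy--Schwarz, the last two terms contribute at most $\sup(\tg_0^{-1}+\tg^2/\eps^2)^{-1/2}\le\eps^\theta$ to the error. Proposition~\ref{pr:stab} gives $|\tilde\nu|\le K\tau(2+|\omega|/\Omega)$, so the first term contributes $O(\be F^{d/2})$. Conversely, the two indistinguishable amplitude scenarios of Appendix~\ref{ap:end} have backgrounds $\pm s_2$ with $|\tilde s_2|=\be H$. Hence $\|s_2\|_2\asymp\be F^{d/2}\asymp\eps^\theta F$.
\end{proof}

\subsection{Finitely many pixels and random noise}

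We now use finitely many samples and Gaussian noise, as in \cite{JF}. Let $\lambda_2=\eps^2$, and let $t_1,\dots,t_L$ be the points of $F^{-2}\mathbb Z^d\cap[-F^4,F^4]^d$, so that $L\asymp\log^{3d}(1/\eps)$. With the sampling operator $Sf=(F^{-d}f(t_\ell))_{\ell\le L}$, we observe
\[
\mathbf y=S\big(g*(s_1^\dagger+s_2^\dagger)\big)+\mathbf n,\qquad\mathbf n\sim\mathcal N(0,\eps^2I_L).
\]
The background is a centered stationary Gaussian field with covariance $g_0$, independent of $\mathbf n$. The data fidelity in \eqref{eq:composite} becomes $\frac12|\mathbf y-S(g*(s_1+s_2))|^2$.

\begin{theorem}[Efficiency]\label{th:pixels}
Let $d\ge2$, fix $s_1^\dagger$, and take $\lambda_1=F^{1/4}\eps\sqrt N$. With probability tending to one as $\eps\to0$, the solution is unique and has exactly $K$ spikes. Moreover,
\[
\frac1\be\Big(\ha_j+\tau\sgn\ha_j-a_j,\ \frac{a_j\Omega}{\sqrt d}(\hx_j-x_j)\Big)_{j\le K}\ \longrightarrow\ \mathcal N(0,I_{K(d+1)})
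\]
in distribution. In the same units, the Fisher information matrix of $(a_j,x_j)_{j\le K}$ tends to the identity.
\end{theorem}

The limiting covariance therefore equals the Cram\'er--Rao bound. The proof is in Appendix~\ref{ap:pixels}.

\subsection{The resolution limit}

We return to the data \eqref{eq:model} and let the configuration vary with $\lambda_2$. Define
\[
\Delta_*(K,F)=\min\Big\{\frac{K^{\frac{d+1}{d(d-1)}}}{F},\ F^{1/d}\Big\}.
\]

\begin{theorem}[Resolution limit]\label{th:res}
Let $d\ge2$. There are constants $c,C,K_0,F_0$ such that the following holds for $F\ge F_0$.
\begin{itemize}
\item[1.] Suppose that $s_1^\dagger$ has at most $K$ spikes, at mutual distances at least $C\Delta_*$, and that $C\|z\|_2\le\tau\le c\,a_{\min}$. Then the conclusions of Proposition~\ref{pr:stab} hold.
\item[2.] For every $K\ge K_0$, there are $J\le K$ points at mutual distances at least $c\Delta_*$ with the following property. If $s_1^\dagger$ has positive amplitudes at these points and $y=g*s_1^\dagger$, then the support of $\hs_1$ has more than $J$ points for all sufficiently small $\lambda_1$. This remains true under the constraint $s_1\ge0$.
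\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{ap:res}. The limit is $\min\{K^{3/2}/F,F^{1/2}\}$ for images and $\min\{K^{2/3}/F,F^{1/3}\}$ for volumes. Decreasing $\lambda_2$ thus improves the resolution for few sources, but degrades it once $K$ exceeds the order $F^{d-1}$. The obstruction is a focusing effect. Sources placed on the positive rings of $\rho$ act like a Fresnel zone plate and push the certificate above its bound at the center.

\section{Cost of the Convex Model in Dimension One}\label{sec:one}

Let $d=1$, keep the Gaussian kernels, and fix $s_1^\dagger$. Following \cite{JF}, we measure errors after convolution with a fixed Gaussian representation kernel $g_r$:
\[
\mathrm{Err}(s)=\|g_r*(s-s_1^\dagger)\|_2,\qquad\mathcal R(\eps)=\inf_{\lambda_1,\lambda_2>0}\ \sup_{(s_2^\dagger,n)\in\cE_\eps}\mathrm{Err}(\hs_1).
\]
In this section, $F$, $M$, $\Phi$ and $\mu$ always refer to $\lambda_2=\eps^2$, whichever parameters the estimator uses.

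For $\kappa\ge0$, let $I_\kappa=[-\kappa/B,\kappa/A]$. For $v\in\mathbb C^K$ with unimodular entries, define
\[
\kappa(v)=\inf\big\{\kappa\ge0:\ \exists\,h:\R\to\mathbb C\text{ continuous},\ |h|\le1,\ \operatorname{supp}\tilde h\subset I_\kappa,\ h(x_j)=v_j\ \forall j\big\}.
\]
Set $v_\eps=(\varsigma_je^{-iFx_j})_{j\le K}$ and $\kappa_\eps=\kappa(v_\eps)$.

\begin{theorem}[Exact loss in dimension one]\label{th:one}
The function $\kappa$ is finite and continuous, and the following holds as $\eps\to0$.
\begin{itemize}
\item[1.] We have $\mathcal R(\eps)=\eps^\theta\exp\big((\kappa_\eps+o(1))F\big)$. The same is true if $\lambda_1,\lambda_2$ may depend on the data and on the ground truth.
\item[2.] Uniformly over $\cE_\eps$, every measure $s$ with at most $K$ spikes and $\|M^{-1/2}(y-g*s)\|_2\le\eps$ satisfies $\mathrm{Err}(s)\le\eps^\theta e^{o(F)}$. Such measures exist, since $s_1^\dagger$ is one.
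\item[3.] If $K=2$, $x_1<x_2$ and $v_2/v_1=e^{i\vartheta}$ with $0\le\vartheta<2\pi$, then
\[
\kappa(v)=\frac{\min\{A\vartheta,\ B(2\pi-\vartheta)\}}{x_2-x_1}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{ap:one}. Removing points can only decrease $\kappa$. For any configuration with $K\ge2$, positive or not, $\kappa_\eps$ is therefore bounded below by a periodic sawtooth function of $F$. Away from the zeros of that function, the loss exceeds every power of $\log(1/\eps)$.

Some configurations suffer this loss at every small noise level. For three spikes with equal spacing $\Delta$ and signs $(+,+,-)$, we have $v_3/v_2=-v_2/v_1$. Hence $\kappa_\eps\ge\pi\min(A,B)/(2\Delta)$ for all $\eps$.

\section{Conclusion}

In dimension at least two, sparse-plus-smooth regularization counts the spikes exactly and estimates them with the best possible first-order accuracy, under an explicit rule for both parameters. For Gaussian kernels we also found its two limitations: a resolution limit that depends on the number of sources, and a loss in dimension one that no tuning removes.

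Our analysis requires isotropic kernels and a PSF whose Fourier transform does not vanish. Theorem~\ref{th:pixels} also requires a slowly growing field of view. Band-limited or astigmatic PSFs and a fixed field of view are not covered. Since $F$ grows slowly, explicit values of the constants would be needed for predictions at a given noise level.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

Let $\Lambda(x)$ be the average of $e^{i\xi\cdot x}$ over $\xi\in\mathbb S^{d-1}$, so that $\rho(x)=\int\Lambda(|\omega|x)\dd\mu(\omega)$. We use the classical Bessel asymptotics \cite[Chapter~VIII]{St}. For $d\ge2$ and $|x|\ge1/2$,
\begin{align}
\Lambda(x)&=\sum_\pm e^{\pm i|x|}b_\pm(x),\qquad|\nabla^lb_\pm(x)|\le C_l|x|^{-\frac{d-1}2-l},\label{eq:symbol}\\
\Lambda(x)&=c_d|x|^{-\frac{d-1}2}\Big(\cos\big(|x|-\tfrac{(d-1)\pi}4\big)+O(|x|^{-1})\Big),\qquad c_d>0.\label{eq:cos}
\end{align}
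Every derivative of $\Lambda$ also has the form \eqref{eq:symbol}.

\subsection{Proof of Lemma~\ref{le:kernel}}

Since $\tg_0$ is bounded, monotone convergence gives $N/\lambda_2=(2\pi)^{-d}\int(\lambda_2\tg^{-2}+\tg_0)^{-1}\to\infty$. The density of $\mu$ is at most $\lambda_2/(N\tg_0)$. Hence the mass of every bounded set tends to zero, and $\Omega\to\infty$.

For small $\lambda_2$, assumption (H) gives a unique radius $r_*$ at which $\tg^2\tg_0=\lambda_2$, and $r_*\to\infty$. For $r=|\omega|\le r_*$, the weight $w$ is within a factor two of the nondecreasing function $\lambda_2/\tg_0$. Therefore $\mu(|\omega|\ge r_*/2)\ge1/3$ and $\Omega\ge cr_*$. For $r\ge r_*$, it is within a factor two of $\tg^2=r^{-p_0}\psi(r)$, with $\psi$ nonincreasing. Chebyshev's inequality for oppositely monotone functions gives
\[
\frac{\int_{r_*}^\infty r^4\psi(r)\,r^{d-1-p_0}\dd r}{\int_{r_*}^\infty\psi(r)\,r^{d-1-p_0}\dd r}\le\frac{\int_{r_*}^\infty r^{d+3-p_0}\dd r}{\int_{r_*}^\infty r^{d-1-p_0}\dd r}=Cr_*^4 .
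\]
Thus $\int|\omega|^4\dd\mu\le Cr_*^4\le\Gamma\Omega^4$.

Now let $d\ge2$. For $l\le3$ we have $|\nabla^l\Lambda(x)|\le C(1+|x|)^{-1/2}$. H\"older's inequality yields
\[
E(r)\le C\Big(\int(1+r|\omega|)^{-2}\dd\mu\Big)^{1/4}\longrightarrow0 .
\]
Next, $1-|\Lambda(x)|\ge c\min(1,|x|^2)$, because $\nabla^2\Lambda(0)=-I/d$, $|\Lambda|<1$ away from $0$, and $\Lambda$ vanishes at infinity. The Paley--Zygmund inequality gives $\mu(|\omega|^2\ge\Omega^2/2)\ge1/(4\Gamma)$. Integrating the bound on $\Lambda$ proves \eqref{eq:gap}. \qed

\subsection{Proof of Proposition~\ref{pr:stab}}

Rescale space so that $\Omega=1$. Then $|\nabla^l\rho|\le\Gamma$ for $l\le4$. Take $c_0<1/2$. Since $\rho(x)\ge1-|x|^2/(2d)$, the bound $\chi\le1/2$ forces $|x_i-x_j|\ge4$ for $i\neq j$.

Let $\mathcal Q$ be the set of $(\alpha_j,\beta_j)_j\in(\R\times\R^d)^K$ with $|\alpha_j|\le2\tau$ and $|\beta_j|\le\tau$. To each element we associate the candidate $\ha_j=a_j-\alpha_j$, $\hx_j=x_j+\beta_j/a_j$. It satisfies $\sgn\ha_j=\varsigma_j$ and $|\hx_j-x_j|\le1$. Its function $q$ in \eqref{eq:kkt} is
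\[
q=\zeta+\sum_iq_i,\qquad q_i=\alpha_i\rho(\cdot-\hx_i)+a_i\big(\rho(\cdot-x_i)-\rho(\cdot-\hx_i)\big).
\]
Let $V_j$ be the Voronoi cell of $x_j$. It is convex and contains $\hx_j$. For $i\ne j$, every point of $V_j$ is at distance at least $|x_i-x_j|/4$ from the segment $[x_i,\hx_i]$. Hence $[q_i]_2\le3\tau E(|x_i-x_j|/4)$ on $V_j$. Applying Taylor's formula to $q_j$, we obtain on $V_j$
\begin{equation}\label{eq:q}
q=\alpha_j\rho(\cdot-\hx_j)+\beta_j\cdot\nabla\rho(\cdot-\hx_j)+\zeta+e_j,\qquad[e_j]_2\le C\tau\Big(\chi+\frac\tau{a_{\min}}\Big).
\end{equation}
Recall that $\rho(0)=1$, $\nabla\rho(0)=0$ and $\nabla^2\rho(0)=-I/d$. The equations $q(\hx_j)=\tau\varsigma_j$ and $\nabla q(\hx_j)=0$ therefore read
\begin{equation}\label{eq:fixed}
\alpha_j=\tau\varsigma_j-(\zeta+e_j)(\hx_j),\qquad\beta_j=d\,\nabla(\zeta+e_j)(\hx_j).
\end{equation}
For $c_0$ small, the right-hand sides define a continuous map of $\mathcal Q$ into itself. Brouwer's theorem gives a fixed point, at which $|\alpha_j-\tau\varsigma_j|+|\beta_j|\le Cc_0\tau$.

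At this fixed point, $f_j=q-\tau\varsigma_j\rho(\cdot-\hx_j)$ vanishes at $\hx_j$ together with its gradient, and $[f_j]_2\le Cc_0\tau$ on $V_j$. By Taylor's formula and \eqref{eq:gap},
\[
|q(x)|\le\tau-(c-Cc_0)\,\tau\min(1,|x-\hx_j|^2),\qquad x\in V_j .
\]
For $c_0$ small, $|q|<\tau$ outside the points $\hx_j$. The candidate satisfies \eqref{eq:kkt}, so it is the solution. Finally, replacing $\hx_j$ by $x_j$ in the argument of $\zeta$ changes \eqref{eq:fixed} by at most $C\tau^2/a_{\min}$. This gives \eqref{eq:expansion}. \qed

\subsection{End of the proof}\label{ap:end}

Under \eqref{eq:rule} we have $\tau=t\be\to0$, and $\|z\|_2\le\be$ by \eqref{eq:z}. Also $\chi\le KE(\Delta/4)\to0$. With $C_1=\sqrt\Gamma/c_0$, the conditions \eqref{eq:region} hold for small $\eps$. The right-hand side of \eqref{eq:expansion} is $o(\be)$, so \eqref{eq:zeta} gives \eqref{eq:sharp}.

For the second statement, let $s^\pm$ be either pair of measures. Since $\|\phi_x\|_2=1$ and $\|\phi_x-\phi_{x'}\|_2\le\Omega|x-x'|/\sqrt d$, we have $\|\Phi(s^+-s^-)\|_2\le2\be$. Thus $f=g*(s^--s^+)/2$ satisfies $\|M^{-1/2}f\|_2\le\eps$. Proposition~\ref{pr:dec} writes $f=g*s_2+n$ with $(s_2,n)\in\cE_\eps$. Then $g*(s^++s_2)+n=g*(s^--s_2)-n$. \qed

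\section{Proof of Theorem~\ref{th:res}}\label{ap:res}

\subsection{Decay of the kernel and sufficiency}

We first show that
\begin{equation}\label{eq:decay}
E(r)\le C(Fr)^{-\frac{d-1}2}(1+r/F)^{-d}.
\end{equation}
Since $E$ is bounded, it suffices to estimate $[\rho]_3(x)$ for $|x|\ge1/F$. Split $\mu$ with a smooth cutoff in $|\omega|/F$, supported in $(1/2,2)$ and equal to one on $[3/4,3/2]$. Every derivative of $W$ decays exponentially. The density of the outer part is therefore $O(e^{-cF^2})$ in every Schwartz seminorm, and its contribution satisfies \eqref{eq:decay}. The inner part has a radial density $f$ with $|f^{(l)}(r)|\le C_lF^{1+l}e^{-cF|r-F|}$. Its contribution to $\partial^\gamma\rho(x)$ is
\[
\int f(r)\,r^{|\gamma|}(\partial^\gamma\Lambda)(rx)\dd r .
\]
By \eqref{eq:symbol}, this is $O(F^{|\gamma|}(F|x|)^{-(d-1)/2})$, and each integration by parts against $e^{\pm ir|x|}$ gains a factor $F/|x|$. This proves \eqref{eq:decay}.

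If the spikes are at mutual distances at least $\Delta$, a volume count shows that the $i$th nearest neighbor of any spike is at distance at least $c\Delta i^{1/d}$. Comparing the sum with an integral,
\[
\chi\le C(F\Delta)^{-\frac{d-1}2}\int_0^Ku^{-\frac{d-1}{2d}}\Big(1+\frac{\Delta u^{1/d}}F\Big)^{-d}\dd u\le C\min\Big\{\frac{K^{\frac{d+1}{2d}}}{(F\Delta)^{\frac{d-1}2}},\ \frac F{\Delta^d}\Big\}.
\]
This is at most $c_0$ when $\Delta/\Delta_*$ is large enough. Proposition~\ref{pr:stab} and \eqref{eq:zeta} give the first statement.

\subsection{Two estimates on an annulus}

Let $C/F\le D\le cF$, with $C$ large and $c$ small. Put $m=(FD)^{-(d-1)/2}$ and $\mathcal A=\{D\le|x|\le2D\}$. Let $\Psi_x:\R^{d+1}\to L^2$ be the isometry whose columns are $\phi_x$ and $\frac{\sqrt d}\Omega\partial_{x_i}\phi_x$ for $1\le i\le d$. By \eqref{eq:decay}, $|\Psi_x^*\phi_0|\le C_2m$ on $\mathcal A$. We claim that, for a constant $c_1>0$,
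\begin{align}
&Z=\{x\in\mathcal A:\rho(x)\ge c_1m\}\quad\text{has volume at least }c_1D^d,\label{eq:zones}\\
&\int_{\mathcal A}|\Psi_x^*f|^2\dd x\le CD^dm^2\|f\|_2^2\quad\text{for all }f\in L^2.\label{eq:trace}
\end{align}

By \eqref{eq:shell}, $\int\big||\omega|-F\big|\dd\mu\le C/F$. The mean value theorem and \eqref{eq:symbol} then give $|\rho(x)-\Lambda(Fx)|\le CmD/F+Ce^{-cF^2}$ on $\mathcal A$. This is a small multiple of $m$, so \eqref{eq:zones} follows from \eqref{eq:cos}.

For \eqref{eq:trace}, Plancherel's theorem gives
\begin{equation}\label{eq:rep}
\langle f,\phi_x\rangle=\int e^{i\omega\cdot x}u(\omega)\dd\mu(\omega),\qquad\|u\|_{L^2(\mu)}=\|f\|_2 .
\end{equation}
The other entries of $\Psi_x^*f$ carry an extra factor $i\sqrt d\,\omega_i/\Omega$. Frequencies with $|\omega|\notin[F/2,2F]$ contribute $O(e^{-cF^2}\|f\|_2)$ pointwise. For the others we use the Agmon--H\"ormander inequality \cite[Theorem~7.1.26]{Ho}, which after scaling states that
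\[
\int_{|x|\le R}\Big|\int_{\mathbb S^{d-1}}e^{ir\xi\cdot x}v(\xi)\dd\xi\Big|^2\dd x\le CRr^{1-d}\|v\|_{L^2(\mathbb S^{d-1})}^2\qquad(R,r>0).
\]
Jensen's inequality in the radial variable gives \eqref{eq:trace}, because $DF^{1-d}=D^dm^2$.

\subsection{Construction of a zone plate}

Let $J=\min(K,\lfloor c_2F^{d-1}\rfloor)$, and define $D$ by $Jm=4/c_1$. If $c_2$ is small and $K_0,F_0$ are large, then $D$ lies in the range above, and $\gamma=\sqrt J\,m=4/(c_1\sqrt J)$ is as small as we wish. Let $\Delta=c_3DJ^{-1/d}$, where $c_3$ is so small that $J$ balls of radius $\Delta$ have total volume at most $c_1D^d/2$. Then $\Delta\asymp J^{(d+1)/(d(d-1))}/F\asymp\Delta_*$.

For distinct points $x_1,\dots,x_k$, the columns of $\Psi_{x_1},\dots,\Psi_{x_k}$ are linearly independent, since $\mu$ has a positive density. Let $P_k$ be the orthogonal projector onto their span. Let $p_k$ be the element of this span with $\Psi_{x_j}^*p_k=e_0=(1,0,\dots,0)$ for all $j\le k$. It defines the vanishing-derivative precertificate of \cite{DP}. For $k=0$, the projector and the vector are zero. We choose points of $Z$ one at a time, at mutual distances at least $\Delta$, so that
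\begin{equation}\label{eq:induction}
\|p_k\|_2^2\le2k,\qquad\|P_k\phi_0\|_2^2\le2C_2^2km^2,\qquad\langle p_k,\phi_0\rangle\ge c_1km/2 .
\end{equation}

Suppose that $k<J$ points have been chosen. The points of $Z$ at distance at least $\Delta$ from them have volume at least $c_1D^d/2$. Apply \eqref{eq:trace} to an orthonormal basis of the range of $P_k$, to $p_k$, and to $P_k\phi_0$. By Markov's inequality, one of these points $x$ satisfies
\[
\|P_k\Psi_x\|_{\mathrm{HS}}^2\le Ckm^2,\qquad|\Psi_x^*p_k|\le Cm\|p_k\|_2,\qquad|\Psi_x^*P_k\phi_0|\le Cm\|P_k\phi_0\|_2 .
\]
Set $x_{k+1}=x$ and $U=(I-P_k)\Psi_x$. By \eqref{eq:induction}, with constants independent of $k$,
\[
T:=U^*U=I+O(\gamma^2),\qquad u:=e_0-\Psi_x^*p_k=e_0+O(\gamma),\qquad v:=U^*\phi_0=\Psi_x^*\phi_0+O(\gamma m).
\]
We have $p_{k+1}=p_k+UT^{-1}u$ and $P_{k+1}=P_k+UT^{-1}U^*$. For $\gamma$ small, the three quantities in \eqref{eq:induction} therefore increase by
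\[
u^\top T^{-1}u\le2,\qquad v^\top T^{-1}v\le2C_2^2m^2,\qquad v^\top T^{-1}u=\rho(x)+O(\gamma m)\ge c_1m/2 .
\]
This closes the induction, and $\langle p_J,\phi_0\rangle\ge2$.

\subsection{Necessity}

We conclude by the argument of \cite{DP}. Let $s_1^\dagger$ have positive amplitudes at $x_1,\dots,x_J$, and let $z=0$. Suppose that $\hs_1$ has at most $J$ spikes along a sequence $\tau\to0$. Comparison with $s_1^\dagger$ in \eqref{eq:blasso} gives $\|\hs_1\|_\cM\le\|s_1^\dagger\|_\cM$ and $\Phi\hs_1\to\Phi s_1^\dagger$. By injectivity, $\hs_1\to s_1^\dagger$ in the weak* topology. Hence $\hs_1$ eventually has exactly $J$ spikes, with $(\ha_j,\hx_j)\to(a_j,x_j)$.

Put $p=\Phi(s_1^\dagger-\hs_1)/\tau$. With or without the positivity constraint, optimality gives $\langle p,\phi_x\rangle\le1$, with equality at each $\hx_j$. Thus $\Psi_{\hx_j}^*p=e_0$. By Taylor's formula, $p=\sum_j\Psi_{x_j}b_j+o(|b|)$ for some coefficients $b=(b_j)_j$. The Gram matrix of the columns of the $\Psi_{x_j}$ is invertible, so $b$ is bounded and $p\to p_J$. This yields $\langle p_J,\phi_0\rangle\le1$, a contradiction. \qed

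\section{Proof of Theorem~\ref{th:pixels}}\label{ap:pixels}

Constants may now depend on $s_1^\dagger$. We write $f_x=f(\cdot-x)$, and call a quantity \emph{negligible} if it is $O(e^{-cF^3})$. Multiplication by $L$, $1/\lambda_2$, $1/N$ or $1/\be$ preserves this property.

Let $G=g*g_0*g$ and $\mathbf M=I_L+\lambda_2^{-1}(F^{-2d}G(t_k-t_\ell))_{k,\ell}$. By \cite[Theorem~1 and Appendix~A]{JF}, Proposition~\ref{pr:dec} holds for sampled data with $\mathbf M$ in place of $M$. The sparse component thus solves \eqref{eq:blasso} with the features $\phi_x^L=N^{-1/2}\mathbf M^{-1/2}Sg_x$. The vector $\mathbf y$ has covariance $\eps^2\mathbf M$, so $z\sim\mathcal N(0,\be^2I_L)$. We put $\zeta(x)=\langle z,\phi_x^L\rangle$.

\emph{Quadrature.} The function $\psi=M^{-1}g$ has Fourier transform
\[
e^{-A\omega\cdot\omega/2}\big/\big(1+e^{-(A+B)(\omega\cdot\omega-F^2)}\big).
\]
For complex $\omega$ with $|\mathrm{Im}\,\omega|\le c/F$, the denominator has modulus at least $1/2$. Indeed, its exponential term has positive real part if $|\mathrm{Re}\,\omega|\le2F$, and is small otherwise. Shifting the contour gives $|\partial^\gamma\psi(x)|\le C_\gamma e^{-c|x|/F}$.

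Let $f_1,f_2$ be translates of derivatives of order at most three of $g$, $G$ or $\psi$. The Fourier transform of $f_1f_2$ is bounded by $Ce^{-c|\omega|^2}$. By Poisson summation, the Riemann sum of $f_1f_2$ over $F^{-2}\mathbb Z^d$ differs negligibly from its integral. If one of the two translations stays bounded, the terms outside $[-F^4,F^4]^d$ are negligible too. Up to negligible errors, we thus have
\begin{equation}\label{eq:quad}
\langle Sf_1,Sf_2\rangle=\langle f_1,f_2\rangle\ \text{ in that case},\qquad|Sf_1|^2\le\|f_1\|_2^2\ \text{ in all cases}.
\end{equation}

\emph{The sampled kernel.} Let $x'$ stay in a bounded set. Applying \eqref{eq:quad} to $G_{t_k}$ and $\psi_{x'}$ shows that $\mathbf MS\psi_{x'}-Sg_{x'}$ is negligible. Since $\mathbf M\succeq I$, so is $S\psi_{x'}-\mathbf M^{-1}Sg_{x'}$. A second use of \eqref{eq:quad} gives
\begin{equation}\label{eq:close}
\langle\phi_x^L,\phi_{x'}^L\rangle=\rho(x-x')+O(e^{-cF^3})\qquad\text{uniformly in }x\in\R^d .
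\end{equation}
The same argument applies after at most two derivatives in each variable.

\emph{The noise field.} Let $f=\partial^\gamma g_x$, with $|\gamma|\le3$ and $x$ arbitrary. Insert the minimizer of \eqref{eq:var} into the sampled version of \eqref{eq:var}. By \eqref{eq:quad}, $|\mathbf M^{-1/2}Sf|^2\le\|M^{-1/2}f\|_2^2$ up to a negligible error. Hence $\partial^\gamma\zeta(x)$ is centered Gaussian with variance at most $C\be^2\Omega^{2|\gamma|}$.

Cover $[-2F^4,2F^4]^d$ by $O(F^{5d})$ cubes of side $1/\Omega$. On each cube, the Sobolev embedding $W^{1,k}\subset L^\infty$ with $k=40d$ gives $\mathbb E\sup[\zeta]_2^k\le C\be^k$. Outside their union, $\phi_x^L$ and its derivatives are negligible, while $|z|=O_{\mathbb P}(\be\sqrt L)$. Therefore $\sup_x[\zeta]_2=O_{\mathbb P}(\be F^{1/8})$, which is $o_{\mathbb P}(\tau)$ because $\tau=\be F^{1/4}$.

\emph{Conclusion.} By \eqref{eq:close}, the proof of Proposition~\ref{pr:stab} applies with a negligible term added to $e_j$ in \eqref{eq:q}. With probability tending to one, it produces a solution with $K$ spikes such that $|q|<\tau$ elsewhere. By strict convexity of the fidelity, all solutions have the same fit and the same $q$, so they are supported on these $K$ points. The Gram matrix of the $\phi^L_{\hx_j}$ tends to the identity, which gives uniqueness.

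By \eqref{eq:decay}, $\chi=O(F^{-1/2})$, so the error in \eqref{eq:expansion} is $o(\be)$. The vector in the theorem thus equals $\be^{-1}(\zeta(x_j),\frac{\sqrt d}\Omega\nabla\zeta(x_j))_j+o_{\mathbb P}(1)$. The main term is centered Gaussian, and its covariance is the Gram matrix of the vectors $\phi^L_{x_j}$ and $\frac{\sqrt d}\Omega\partial_i\phi^L_{x_j}$. This is also the Fisher information of the Gaussian vector $\mathbf y$ in the stated units. It tends to the identity by \eqref{eq:close} and \eqref{eq:decay}. \qed

\section{Proof of Theorem~\ref{th:one}}\label{ap:one}

Fix $\beta\in(0,1)$. Constants may depend on $\beta$, $g_r$ and $s_1^\dagger$. Recall that $\be\asymp\eps^\theta F^{1/2}$ and $\eps^\theta=e^{-BF^2/2}$.

\subsection{Band-limited interpolation}

Let $\mathrm{PW}_\kappa$ be the space of $L^2$ functions with spectrum in $I_\kappa$, and put $V(x)=\min(1,\min_j|x-x_j|^2)$. Values and first derivatives at the $x_j$ are linearly independent functionals on $\mathrm{PW}_\beta$. They can therefore be prescribed arbitrarily within a fixed subspace of dimension $2K$. In particular, there are $\ell_j\in\mathrm{PW}_\beta$ with $\ell_j(x_i)=\delta_{ij}$ and $\ell_j'(x_i)=0$.

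Choose $b>0$ with $[-2Kb,2Kb]\subset I_\beta$, and set
\[
\psi(x)=1-\Big(\frac{\sin bx}{bx}\Big)^2,\qquad Q=1-\prod_j\psi(\cdot-x_j).
\]
Then $Q\in\mathrm{PW}_\beta$, $Q(x_j)=1$ and $0\le Q\le1-cV$.

\emph{Continuity of $\kappa$.} Multiplying interpolants shows that $\kappa(vv')\le\kappa(v)+\kappa(v')$ for the entrywise product. Let $h=Q+\sum_i(v_i-1)\ell_i$. The function $h-v_jQ$ vanishes at $x_j$ together with its derivative, and has $C^2$ norm $O(|v-\mathbf 1|)$. Hence $|h|\le Q+C|v-\mathbf 1|V\le1$ for $v$ near $\mathbf 1=(1,\dots,1)$, and then $\kappa(v)\le\beta$. As $\beta$ is arbitrary, $\kappa(v)\to0$ when $v\to\mathbf 1$. Every $v$ is a power of a vector close to $\mathbf 1$, so subadditivity gives finiteness and continuity everywhere.

\emph{Statement 3.} Let $\Delta=x_2-x_1$. Pure exponentials with frequencies $\vartheta/\Delta$ and $(\vartheta-2\pi)/\Delta$ give the upper bound. Conversely, let $h$ be admissible for $I_\kappa=[\xi-\gamma,\xi+\gamma]$. The real function $f(x)=\mathrm{Re}(\bar v_1e^{-i\xi x}h(x_1+x))$ has spectrum in $[-\gamma,\gamma]$, with $|f|\le1=f(0)$. Such functions satisfy the Duffin--Schaeffer inequality $f'^2+\gamma^2f^2\le\gamma^2$ \cite[Section~11.4]{Bo}, so $\arccos f$ is $\gamma$-Lipschitz. Since $f(\Delta)=\cos(\vartheta-\xi\Delta)$, we get $\vartheta\in\Delta I_\kappa+2\pi\mathbb Z$. This is the lower bound.

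\subsection{Upper bounds}

For bounded $\kappa$, \eqref{eq:shell} shows that the density of $\mu$ on $F+I_\kappa$ is at least $ce^{-2\kappa F}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:test}
\Big|\int e^{iFx}k(x)\dd\nu(x)\Big|\le Ce^{\kappa F}\|k\|_2\|\Phi\nu\|_2\qquad(k\in\mathrm{PW}_\kappa,\ \nu\in\cM).
\end{equation}
Let $f=g_r*u$ with $\|u\|_2\le1$, so that $f$ has bounded $C^2$ norm. In the fixed subspace of $\mathrm{PW}_\beta$, choose $k$ with the same values and derivatives as $e^{-iFx}f$ at the $x_j$. Then $\|k\|_2\le CF$ and $|f-e^{iFx}k|\le CF^3V$. Taking the supremum over $u$, we get for every $s\in\cM$
\begin{equation}\label{eq:err}
\mathrm{Err}(s)\le CF^3\Big(e^{\beta F}\|\Phi(s-s_1^\dagger)\|_2+\int V\dd|s|\Big).
\end{equation}

\emph{The composite estimator.} We use the Bregman-distance argument of \cite{BO}. Choose $h$ admissible for $v_\eps$, with spectrum in $I_{\kappa_\eps+\beta}$, and set $\eta=\mathrm{Re}(e^{iFx}hQ)$. Then $\eta(x_j)=\varsigma_j$ and $|\eta|\le1-cV$. With $\nu=\hs_1-s_1^\dagger$ and $P=e^{(\kappa_\eps+2\beta)F}$, \eqref{eq:test} gives
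\[
\|\hs_1\|_\cM-\|s_1^\dagger\|_\cM\ge c\int V\dd|\hs_1|+\int\eta\dd\nu\ge c\int V\dd|\hs_1|-CP\|\Phi\nu\|_2 .
\]
Take $\lambda_2=\eps^2$ and $\tau=\be/P$. Comparing $\hs_1$ with $s_1^\dagger$ in \eqref{eq:blasso} and using $\|z\|_2\le\be$, we obtain
\[
\tfrac12\|\Phi\nu\|_2^2+c\tau\int V\dd|\hs_1|\le C\be\,\|\Phi\nu\|_2 .
\]
Thus $\|\Phi\nu\|_2\le C\be$ and $\int V\dd|\hs_1|\le C\be P$. By \eqref{eq:err}, $\mathcal R(\eps)\le CF^3\be\,e^{(\kappa_\eps+2\beta)F}$.

\emph{Statement 2.} Let $s=\sum_ia_i'\delta_{x_i'}$ be as in the statement, so that $\|\Phi(s-s_1^\dagger)\|_2\le2\be$. Apply \eqref{eq:test} to $\nu=s-s_1^\dagger$ and $k=\ell_j\prod_i\psi(\cdot-x_i')\in\mathrm{PW}_{2\beta}$. This gives
\[
|a_j|\prod_i\psi(x_j-x_i')\le Ce^{2\beta F}\be\longrightarrow0 .
\]
Since $\psi(x)\ge c\min(1,x^2)$, each $x_j$ is approached by a spike of $s$. There are at most $K$ spikes, so exactly one, say $x_j'$, is near $x_j$. The other factors are then bounded below, and $|x_j'-x_j|^2\le Ce^{2\beta F}\be$. The matrix $(\ell_j(x_i'))$ tends to the identity, so \eqref{eq:test} with $k=\ell_j$ shows that the $a_i'$ are bounded. Now \eqref{eq:err} gives $\mathrm{Err}(s)\le CF^3e^{2\beta F}\be$, and $\beta$ is arbitrary.

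\subsection{Lower bound}

Define
\[
\mathcal D=\|s_1^\dagger\|_\cM-\inf\big\{\|s\|_\cM:\ \|\Phi(s-s_1^\dagger)\|_2\le\be\big\}.
\]
For each feasible $s$, \eqref{eq:var} provides an element of $\cE_\eps$ for which $y=g*s$. For these data and any $\lambda_1,\lambda_2$, comparison with $(s,0)$ in \eqref{eq:composite} gives $\|\hs_1\|_\cM\le\|s\|_\cM$.

Let $h$ be admissible for the vector $(\varsigma_j)_j$, and put $f=\mathrm{Re}(hQ)$. This fixed function is band-limited and square integrable, so $f=g_r*u$ for some $u\in L^2$. It satisfies $|f|\le1$ and $f(x_j)=\varsigma_j$. Therefore
\[
\|u\|_2\,\mathrm{Err}(\hs_1)\ge\int f\dd(s_1^\dagger-\hs_1)\ge\|s_1^\dagger\|_\cM-\|s\|_\cM .
\]
The worst-case error is thus at least $c\mathcal D$, however the parameters are chosen. It remains to show that $\mathcal D\ge\be\,e^{(\kappa_\eps-3\beta)F}$ for small $\eps$.

The constraint defining $\mathcal D$ is strictly feasible, so Fenchel--Rockafellar duality holds with dual attainment. There is thus $p\in L^2$ such that $\eta(x)=\langle p,\phi_x\rangle$ satisfies $|\eta|\le1$ and
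\[
\mathcal D=\sum_j|a_j|\big(1-\varsigma_j\eta(x_j)\big)+\be\,\|p\|_2 .
\]
Suppose that the claimed bound fails along a sequence $\eps\to0$. Pass to a subsequence on which $v_\eps\to v$, and set $\kappa'=\kappa(v)-\beta$. Then $\mathcal D\to0$, so $\eta(x_j)\to\varsigma_j$. By continuity of $\kappa$, eventually $\|p\|_2\le e^{(\kappa'-\beta)F}$. Since $\|p\|_2\ge|\eta(x_1)|$, this forces $\kappa'>0$.

By \eqref{eq:shell}, $\mu(|\omega|-F\notin I_{\kappa'})\le CF^2e^{-2\kappa'F}$. Removing these frequencies from the representation \eqref{eq:rep} changes $\eta$ by $O(Fe^{-\beta F})$, uniformly in $x$. Hence
\[
\eta(x)=\mathrm{Re}\big(e^{iFx}h_\eps(x)\big)+o(1),
\]
where $h_\eps$ is bounded and has spectrum in $I_{\kappa'}$. Bernstein's inequality gives $\|h_\eps'\|_\infty\le C\|h_\eps\|_\infty$. For every $x$, there is $x'$ within $\pi/F$ of $x$ such that $e^{iFx'}h_\eps(x)=|h_\eps(x)|$. Evaluating $\eta$ at $x'$ gives
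\[
|h_\eps(x)|\le1+o(1)+C\|h_\eps\|_\infty/F ,
\]
so $\|h_\eps\|_\infty\le1+o(1)$. Together with $\eta(x_j)\to\varsigma_j$, this implies $e^{iFx_j}h_\eps(x_j)\to\varsigma_j$, that is, $h_\eps(x_j)\to v_j$.

By the Arzel\`a--Ascoli theorem, a subsequence of $h_\eps$ converges locally uniformly to some $h$. This limit satisfies $|h|\le1$ and $h(x_j)=v_j$, and its spectrum lies in $I_{\kappa'}$. This contradicts $\kappa'<\kappa(v)$. Since $\beta$ is arbitrary, the upper and lower bounds together prove statement~1. \qed

\end{document}
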